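# Improper priors and spline smoothing: a short proof from Bayes' rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Wahba (1978) showed that a generalized smoothing spline is the limit of posterior means under a Gaussian prior that becomes diffuse on a given finite set of regression functions. We give a short, self-contained proof under her assumptions: independent normal errors with positive variance, and a regression matrix of full column rank. At the design points and one prediction point, the prior agrees with a normal law on a finite-dimensional space that contains the spline. On that space the logarithm of the limiting posterior density is, up to constants, the negative of the spline criterion, so the spline is the posterior mean. No formula for either estimate is needed. One diagonalization on the same space gives the other assertions of her theorem, on the dependence of the spline on the smoothing parameter and on unbiased estimation of risk.

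## 1. Introduction

Suppose that we observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad t_i\in\mathcal T, \tag{1.1}$$

where $\boldsymbol\varepsilon\sim N(0,\sigma^2I)$ and $\sigma>0$. A smoothing spline estimates $g$ by least squares, with a penalty for leaving the span of given functions $\phi_1,\dots,\phi_m$, assumed linearly independent on the design points. Building on [6,7], Wahba [16, Theorem 2] proved that this estimate is the limit of posterior means under a prior that becomes diffuse on that span. Her proof quotes a closed formula for the spline from [7], derives another for the posterior mean, and reconciles the two by the Woodbury identity and two matrix limits. The books [4,18] take the same route.

There is a familiar informal explanation. If the prior had a density proportional to the exponential of minus the penalty, the posterior would be normal and the spline would be its mode, hence its mean. No such density exists on an infinite-dimensional function space (see the discussion in [1]). In this note we turn the explanation into a proof. The theorem concerns one prediction point at a time. If we adjoin the kernel function at that point to the usual space containing the spline, the resulting finite-dimensional space carries an exact copy of the prior at every point that matters. The required density exists there, and the diffuse limit only removes a bounded factor from an integral.

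The ingredients are known. The reduction of the minimization by orthogonality is the representer argument [7,13]. The correspondence between kernel functions and Gaussian variables goes back to Parzen [10], and the use of a normal prior on basis coefficients is the "weight-space view" of [11]. The diagonalization is of Demmler–Reinsch type [3]. The risk calculation is that of [2,9,16], which we repeat unchanged.

The closest earlier arguments are the following. Silverman [14] works with a finite-dimensional density, but does so by placing a different prior directly on the splines. Aravkin, Bell, Burke and Pillonetto [1] identify the posterior mode at any finite set containing the design points. Lee, Lee, Oh and Kim [8] separate a finite-dimensional part of the prior from a remainder that the data do not affect. The results of [1,8] just described are for proper priors with invertible kernel matrices. Unser [15] treats the unpenalized functions by imposing boundary conditions in place of the diffuse prior. What we add is a direct density proof for Wahba's own prior and limit, with no condition on the kernel matrix. We have not seen this proof in the literature.

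Sections 2 and 3 state the polynomial and general cases, and Section 3 proves both. Section 4 records two by-products, and Section 5 compares the proof with earlier ones.

## 2. The polynomial spline as a limit of posterior means

For a function $f$ write $\mathbf f=(f(t_1),\dots,f(t_n))'$, and let $|\cdot|$ be the Euclidean norm. The observed value of $\mathbf Y=(Y_1,\dots,Y_n)'$ is $\mathbf y$.

Let $\mathcal T=[0,1]$, $0<t_1<\dots<t_n<1$ and $n\ge m\ge1$. Let $W_2^{(m)}$ be the space of functions with $f,\dots,f^{(m-1)}$ absolutely continuous and $f^{(m)}\in L_2[0,1]$. For $0<\lambda<\infty$, the smoothing spline $g_{n,\lambda}$ is the minimizer over $W_2^{(m)}$ of

$$\frac1n|\mathbf y-\mathbf f|^2+\lambda\int_0^1 f^{(m)}(u)^2\,du. \tag{2.1}$$

Let $g_{n,\infty}$ be the least squares polynomial of degree less than $m$. Give $g$ the prior distribution of

$$\sum_{j=1}^m\theta_j\phi_j(t)+b^{1/2}Z(t),\qquad \boldsymbol\theta\sim N(0,\xi I), \tag{2.2}$$

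where $b\ge0$ is fixed and $\boldsymbol\theta$, $Z$, $\boldsymbol\varepsilon$ are independent. In this section

$$\phi_j(t)=\frac{t^{j-1}}{(j-1)!},\qquad Z(t)=\int_0^1G(t,u)\,dW(u),\qquad G(t,u)=\frac{(t-u)_+^{m-1}}{(m-1)!},$$

with $W$ a Wiener process. We write $E_\xi$ for expectation under (1.1) and (2.2).

**Theorem 1** (Wahba [16]). *For $0<\lambda<\infty$ the minimizer of (2.1) exists and is unique. Moreover:*

*(i) For every $t$ and $\mathbf y$, with $\lambda=\sigma^2/(nb)$ (and $\lambda=\infty$ if $b=0$),*

$$g_{n,\lambda}(t)=\lim_{\xi\to\infty}E_\xi\{g(t)\mid\mathbf Y=\mathbf y\}. \tag{2.3}$$

*(ii) As $\lambda\to\infty$, $g_{n,\lambda}\to g_{n,\infty}$. As $\lambda\to0$, $g_{n,\lambda}$ tends to the interpolant of $\mathbf y$ in $W_2^{(m)}$ that minimizes $\int (f^{(m)})^2$. If no polynomial of degree less than $m$ interpolates $\mathbf y$, then $J(\lambda)=\int(g_{n,\lambda}^{(m)})^2$ is strictly decreasing.*

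*(iii) There is a symmetric non-negative definite matrix $A=A(\lambda)$, not depending on $\mathbf y$, with $\mathbf g_{n,\lambda}=A\mathbf y$. Put*

$$R(\lambda)=\frac1n|\mathbf g-A\mathbf Y|^2,\qquad \hat R(\lambda)=\frac1n\Big\{|(I-A)\mathbf Y|^2+\sigma^2\operatorname{tr}A^2-\sigma^2\operatorname{tr}(I-A)^2\Big\}.$$

*If $g$ is fixed and expectation is over $\boldsymbol\varepsilon$, then $E\hat R(\lambda)=ER(\lambda)$.*

We deduce Theorem 1 from Theorem 2 at the end of the next section. By (iii), choosing $\lambda$ to minimize $\hat R$ means minimizing an unbiased estimate of the prediction risk.

## 3. The generalized spline as a limit of posterior means

Now let $\mathcal T$ be any set, and let $H$ be a real Hilbert space of functions on $\mathcal T$ with reproducing kernel $K$. Thus $f(s)=\langle f,K_s\rangle$, where $K_s=K(s,\cdot)$. Let $\phi_1,\dots,\phi_m\in H$, and assume that the $n\times m$ matrix $T=(\phi_j(t_i))$ has rank $m$.

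Write $H_0=\operatorname{span}\{\phi_j\}$, let $H_Q$ be its orthogonal complement, and let $P$ be the orthogonal projection onto $H_Q$. Every $f\in H$ has a unique expression

$$f=\sum_j\theta_j(f)\phi_j+Pf.$$

With $Q_s=PK_s$ we have $f(s)=\langle f,Q_s\rangle$ for $f\in H_Q$. So $Q(s,s')=\langle Q_s,Q_{s'}\rangle$ is the reproducing kernel of $H_Q$, as in [16]. Put $Q_n=(Q(t_i,t_j))$.

For $0<\lambda<\infty$, the generalized smoothing spline $g_{n,\lambda}$ is the minimizer over $H$ of

$$L_\lambda(f)=\frac1n|\mathbf y-\mathbf f|^2+\lambda\|Pf\|^2. \tag{3.1}$$

Let $g_{n,\infty}$ be the least squares fit in $H_0$. The prior is (2.2), where $Z$ is now a zero mean Gaussian process with covariance $Q$.

**Theorem 2** (Wahba [16]). *For $0<\lambda<\infty$ the minimizer of (3.1) exists and is unique. Moreover:*

*(i) Equation (2.3) holds for every $t$ and $\mathbf y$, with $\lambda=\sigma^2/(nb)$ (and $\lambda=\infty$ if $b=0$).*

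*(ii) As $\lambda\to\infty$, $g_{n,\lambda}\to g_{n,\infty}$, and $J(\lambda)=\|Pg_{n,\lambda}\|^2$ is non-increasing in $\lambda$. Suppose that some element of $H$ interpolates $\mathbf y$, as is always the case if $Q_n$ is nonsingular. Then, as $\lambda\to0$, $g_{n,\lambda}$ tends to the unique interpolant that minimizes $\|Pf\|^2$. If in addition $\mathbf y$ is not in the column space of $T$, then $J$ is strictly decreasing. Both limits hold in the norm of $H$, and hence pointwise.*

*(iii) Assertion (iii) of Theorem 1 holds for the generalized spline.*

**Proof.** Fix $t\in\mathcal T$ and put

$$S=\{t_1,\dots,t_n,t\},\qquad U=\operatorname{span}\{Q_s:s\in S\},\qquad V=H_0\oplus U.$$

Since $V$ contains $H_0$ and each $K_s$, $s\in S$, any $h\perp V$ lies in $H_Q$ and vanishes on $S$. Adding $h$ to $f\in V$ therefore leaves $\mathbf f$ unchanged and increases $\|Pf\|^2$ by $\|h\|^2$. So all the minimizations in the theorem may be restricted to the finite-dimensional space $V$.

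The quadratic part of $L_\lambda$,

$$q_\lambda(f)=\frac1n|\mathbf f|^2+\lambda\|Pf\|^2,$$

is positive definite, because $q_\lambda(f)=0$ forces $Pf=0$ and then $T\boldsymbol\theta(f)=0$. Hence $L_\lambda$ has a unique minimizer $g_{n,\lambda}$, and

$$e^{-nL_\lambda(f)/2\sigma^2}\ \text{ is proportional to a normal density on }V\text{ with mean }g_{n,\lambda}. \tag{3.2}$$

(i) Suppose $b>0$. Let $\zeta$ be a standard normal vector in the Euclidean space $U$, independent of $\boldsymbol\theta$ and $\boldsymbol\varepsilon$. For $s,s'\in S$,

$$E\,\zeta(s)\zeta(s')=E\,\langle\zeta,Q_s\rangle\langle\zeta,Q_{s'}\rangle=\langle Q_s,Q_{s'}\rangle=Q(s,s').$$

Thus $\zeta$ and $Z$ have the same law on $S$, and replacing $Z$ by $\zeta$ in (2.2) does not change the joint law of $g(t)$ and $\mathbf Y$. After this replacement, $g$ is a random element of $V$ with density proportional to

$$\exp\{-|\boldsymbol\theta(f)|^2/2\xi-\|Pf\|^2/2b\}.$$

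The likelihood is proportional to $\exp\{-|\mathbf y-\mathbf f|^2/2\sigma^2\}$, and $1/b=n\lambda/\sigma^2$. So Bayes' rule gives

$$E_\xi\{g(t)\mid\mathbf Y=\mathbf y\}=\frac{\displaystyle\int_V f(t)\,e^{-|\boldsymbol\theta(f)|^2/2\xi}\,e^{-nL_\lambda(f)/2\sigma^2}\,df}{\displaystyle\int_V e^{-|\boldsymbol\theta(f)|^2/2\xi}\,e^{-nL_\lambda(f)/2\sigma^2}\,df}, \tag{3.3}$$

where $df$ is Lebesgue measure. As $\xi\to\infty$, the factor $e^{-|\boldsymbol\theta(f)|^2/2\xi}$ increases to $1$. By dominated convergence and (3.2), the ratio tends to $g_{n,\lambda}(t)$.

If $b=0$, the prior is carried by $H_0$. The same argument then applies with $H_0$ in place of $V$ and the penalty omitted, and the limit is $g_{n,\infty}(t)$.

(ii) By the spectral theorem, $V$ has a basis $\{e_k\}$ that is orthonormal for $q_1$ and diagonalizes the form $|\mathbf f|^2$. Put $\alpha_k=|\mathbf e_k|^2/n\in[0,1]$ and $z_k=\mathbf y'\mathbf e_k/n$, so that $z_k=0$ whenever $\alpha_k=0$. For $f=\sum x_ke_k$,

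$$\frac1n|\mathbf y-\mathbf f|^2=\frac1n|\mathbf y|^2+\sum_k(\alpha_kx_k^2-2z_kx_k),\qquad \|Pf\|^2=\sum_k(1-\alpha_k)x_k^2. \tag{3.4}$$

Minimizing $L_\lambda$ one coordinate at a time gives

$$g_{n,\lambda}=\sum_k\frac{z_k}{\alpha_k+\lambda(1-\alpha_k)}\,e_k,\qquad J(\lambda)=\sum_k\frac{(1-\alpha_k)z_k^2}{(\alpha_k+\lambda(1-\alpha_k))^2}. \tag{3.5}$$

As $\lambda\to\infty$, $g_{n,\lambda}\to\sum_{\alpha_k=1}z_ke_k$. By (3.4), the $e_k$ with $\alpha_k=1$ span $H_0$, and this limit is the least squares fit in $H_0$.

As $\lambda\to0$, $g_{n,\lambda}\to\sum_{\alpha_k>0}(z_k/\alpha_k)e_k$. By (3.4), $f\in V$ minimizes $|\mathbf y-\mathbf f|$ exactly when $x_k=z_k/\alpha_k$ for all $k$ with $\alpha_k>0$. Among such $f$, the penalty is least exactly when the other coordinates vanish. So if $\mathbf y$ can be interpolated, the limit is the unique interpolant of least penalty. If $Q_n$ is nonsingular, $\sum c_iQ_{t_i}$ with $Q_n\mathbf c=\mathbf y$ is an interpolant.

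Each term of $J$ in (3.5) is either identically zero or strictly decreasing, so the same is true of $J$. If $J\equiv0$, then every $g_{n,\lambda}$ lies in $H_0$, and so does the limit as $\lambda\to0$. If that limit interpolates $\mathbf y$, then $\mathbf y$ is in the column space of $T$.

(iii) By (3.5), $\mathbf g_{n,\lambda}=A\mathbf y$ with

$$A=\frac1n\sum_k\frac{\mathbf e_k\mathbf e_k'}{\alpha_k+\lambda(1-\alpha_k)}, \tag{3.6}$$

which is symmetric and non-negative definite. Substituting $\mathbf Y=\mathbf g+\boldsymbol\varepsilon$ gives

$$\begin{aligned}E|\mathbf g-A\mathbf Y|^2&=|(I-A)\mathbf g|^2+\sigma^2\operatorname{tr}A^2,\\ E|(I-A)\mathbf Y|^2&=|(I-A)\mathbf g|^2+\sigma^2\operatorname{tr}(I-A)^2.\end{aligned}$$

Subtracting one equation from the other gives $E\hat R(\lambda)=ER(\lambda)$. ∎

**Proof of Theorem 1.** Give $H=W_2^{(m)}$ the Hilbert norm

$$\|f\|^2=\sum_{j=0}^{m-1}f^{(j)}(0)^2+\int_0^1f^{(m)}(u)^2\,du.$$

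Then $H_Q$ consists of the functions with $f(0)=\dots=f^{(m-1)}(0)=0$, and $\|Pf\|^2=\int(f^{(m)})^2$. Taylor's formula

$$f(s)=\sum_{j=1}^mf^{(j-1)}(0)\phi_j(s)+\int_0^1G(s,u)f^{(m)}(u)\,du$$

shows that evaluation at $s$ is continuous and that $Q_s^{(m)}=G(s,\cdot)$. Therefore

$$Q(s,s')=\int_0^1G(s,u)G(s',u)\,du=E\,Z(s)Z(s').$$

The matrix $T$ has rank $m$, since a nonzero polynomial of degree less than $m$ cannot vanish at $n\ge m$ distinct points. Every $\mathbf y$ is interpolated by some polynomial, and polynomials belong to $H$. Theorem 2 now applies. ∎

## 4. Convergence of the posterior distribution

Let $b>0$, and keep the assumptions of Section 3. The proof is unchanged if $S$ is any finite set containing the design points. Dominated convergence shows that the posterior density on $V$ converges in $L_1$ to the normal density (3.2). Hence every finite-dimensional posterior distribution of $g$ converges in total variation. By (3.4), the coordinates $x_k$ are independent under the limiting law, with variances $\sigma^2/\{n(\alpha_k+\lambda(1-\alpha_k))\}$. By (3.6), the covariance of $\mathbf g$ under this law is $\sigma^2A(\lambda)$, which recovers the formula of [17].

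The prior on $\boldsymbol\theta$ need not be normal. Let it have density $\xi^{-m/2}\pi(\boldsymbol\theta/\sqrt\xi)$, where $\pi$ is a bounded probability density that is continuous and positive at $0$. The first exponential in each integral of (3.3) is then replaced by $\pi(\boldsymbol\theta(f)/\sqrt\xi)$, which tends boundedly to $\pi(0)$. So (2.3) still holds.

## 5. Comparison with earlier proofs

The table lists what the proof in [16] uses and what takes its place here.

| Assertion | Proof in [16] | Present proof |
|---|---|---|
| Existence of the spline | Quoted, with a closed formula from [7, Lemma 5.1] | $q_\lambda$ is positive definite on $V$ |
| Posterior mean | Normal conditioning formula | Bayes' rule on $V$ |
| $\xi\to\infty$ | Woodbury identity and two matrix limits | A bounded factor tends to $1$ |
| $\lambda\to\infty$ | Two further matrix limits | Read from (3.5) |
| $\lambda\to0$ | Quoted from [7, Lemma 3.1] | Read from (3.5) |
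| Monotonicity of $J$ | Quoted from [12], or from a further matrix representation | Read from (3.5) |
| Unbiased risk | Two expectations | The same |

The Woodbury identity can also be avoided by comparing linear systems, in the manner of the literature on kriging and splines (see [19]). Both estimates have the form $\sum d_j\phi_j+\sum c_iQ_{t_i}$ with $(Q_n+n\lambda I)\mathbf c+T\mathbf d=\mathbf y$. The side condition is $T'\mathbf c=0$ for the spline and $T'\mathbf c=(b/\xi)\mathbf d$ for the posterior mean. On that route one must still derive both systems, one from the variational problem and one from normal conditioning, and then prove that the solutions converge. Alternatively, one may first establish the equivalence for proper priors, for example by the projection argument of [5]. One must then show that the minimizers of a $\xi$-dependent family of criteria converge to the spline.

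The proof of (i) above derives no equation for either estimate and follows no family of minimizers. It does not use the diagonalization either. The criterion that defines the spline appears in the posterior density (3.3), and the conclusion follows because a normal density has its mean at its mode.
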